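# Near-Optimal Node Scheduling through Randomized Local Voting in Wireless Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Voting moves time slots between neighboring nodes to even out their loads, where the load is the queue length divided by the number of slots held. Its known guarantee is an approximate mean square consensus under statistical assumptions on the available exchanges, and the protocol can stop far from the optimal schedule. We give a randomized version and compare it with the global min-max optimum.

Suppose that the conflict graph has polynomial growth of any degree, that a frame has at least $C\log(1/\delta)$ slots, and that the queue readings are normalized locally and then held fixed. Then, from any conflict-free schedule, the load of each node exceeds $1+\varepsilon$ times the optimum in an expected fraction at most $\delta$ of the frames in a window of length $T\le\delta^{-C}$. The allocation also approaches a deterministic near-optimal vector geometrically, up to a mean square error $\varepsilon$ per node. The constant $C$ is very large, but it depends only on $\varepsilon$ and the growth bound, and not on the number of nodes.

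**Index Terms:** Multihop wireless networks, node scheduling, load balancing, Local Voting, relative entropy.

## I. Introduction

Nodes of a multihop wireless network can reuse a time slot only if they are far enough apart. A scheduler must therefore decide how many slots each node receives and how these slots fit together in space. The second decision is the hard one, since a poor arrangement can block every useful exchange.

Max-weight scheduling [3] finds a good arrangement centrally. Adaptive carrier sensing (CSMA) [4] replaces this computation by a reversible Markov chain. Such chains mix quickly at low traffic [5], but can be very slow at high traffic [6]. Huang and Lin [7] keep many schedules at once, drawn from a utility-weighted Gibbs law, and obtain near-optimal utility and low delay in equilibrium. Our stationary law has the same form as theirs.

Bounds that do not grow with the network have been obtained by partitioning a graph of polynomial growth [8], and by periodic restarts on grids under mean-field assumptions [9]. Local approximation schemes [10], [11] also use the geometry. They collect whole subnetworks and solve them exactly.

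Vergados, Amelina, Jiang, Kralevska and Granichin [1], building on [2], proposed *Local Voting*, in which neighbors pass slots to each other according to their loads. Their Theorem 1 bounds the mean square distance of the inverse loads from an averaged trajectory. It assumes that exchange opportunities appear independently and that their average graph has a spanning tree. The bound depends on a Laplacian eigenvalue of that graph, and it does not compare the schedule with the best one. Escaping local optima is explicitly left aside in [1].

This paper treats that question for a randomized version of the protocol. For networks of polynomial growth, long enough frames and fixed queue readings, the guarantee is strengthened in four ways:

1. The benchmark is the global min-max optimum.
2. Nothing is assumed about the exchange opportunities. They are those of the actual schedule.
3. The error can be made arbitrarily small, and the convergence time does not depend on the number of nodes.
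4. Every individual node is covered, in all but an arbitrarily small expected fraction of the frames.

Some change to the protocol is necessary (Lemma 1). To our knowledge, no such guarantee was known for a rule that revises one reservation at a time, without partitioning the network or restarting.

The proof uses the free energy method of Holley [12], in the localized form of Holley and Stroock [13]. The idea that local stationarity can replace mixing in optimization is developed in [14] and [15]. The estimate of [13] is confined to one and two dimensions, because of the entropy that enters a region through its boundary. Our main new step is to let heavily loaded neighborhoods vote exponentially more often. The incoming entropy can then be absorbed by the dissipation that heavy loads cause, in every dimension. Concentrating updates near violated constraints is a known heuristic [16], and exponential weights are standard for min-max problems [17].

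Section II gives the model. Section III presents the algorithm and the main theorem. Section IV derives consequences and states the limitations, and Section V concludes. The theorem is proved in the Appendix.

## II. Network Model and Load Balancing

We use the interference model of [1]. Two nodes *conflict* if they are neighbors in the communication graph or have a common neighbor. Time consists of frames $t=0,1,\dots$, each with a set $S$ of $m$ slots.

Let $q_i$ be the queue length that node $i$ reports, called its *reading*. Nodes with zero reading hold no slots. Let $N$ be the set of the other $n$ nodes, and let $\mathcal H$ be their conflict graph. Distances and balls $B(i,r)$ refer to $\mathcal H$, with $B(i,-1)=\emptyset$. For $Z\subseteq N$, let $Z^+$ be the set of nodes within distance one of $Z$.

A *schedule* is an array $X\in\{0,1\}^{N\times S}$ in which no two conflicting nodes hold the same slot. The number of slots, the share and the load of node $i$ are

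$$p_i=\sum_{s\in S}X_{is},\qquad y_i=p_i/m,\qquad x_i=q_i/p_i,$$

with $x_i=\infty$ if $p_i=0$.

### A. Load Balancing

Let $\mathcal P$ be the convex hull of the indicator vectors of the independent sets of $\mathcal H$. It contains the share vector of every schedule. It is closed under decreasing coordinates toward zero.

**Definition 1.** The *optimal load* is $x_\star=\min\{x>0:\ q/(mx)\in\mathcal P\}$.

Every schedule has $\max_i x_i\ge x_\star$. Moreover, no scheduler, even a centralized and time-varying one, can transmit the backlog $q$ in fewer than $x_\star$ frames.

**Lemma 1** (Local optima can be poor). *For every $m\ge2$ there are a network and a schedule with maximum load $(m/2)x_\star$ in which the most loaded node can neither take a free slot nor receive a slot from a single other node.*

*Proof.* Take the communication path $1,2,3,4,5$, with equal readings at nodes $1,3,5$ and zero readings at nodes $2,4$. Give node 3 one slot, and give each other slot to both 1 and 5. Every slot that node 3 lacks is blocked by two nodes. Its load is $q_3$, whereas $x_\star=2q_3/m$. ∎

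The protocol of [1] keeps this schedule for as long as the readings stay the same.

## III. The Proposed Node Scheduling Algorithm: Randomized Local Voting

To leave such schedules, a node must sometimes release a slot that it still needs.

### A. The Proposed Algorithm

The parameters are $\alpha,\beta,A,\gamma>0$ and $\eta,\kappa\in(0,1)$. First, the readings are normalized:

$$\hat q_i=\max_j\kappa^{\operatorname{dist}(i,j)}q_j,\qquad d_i=\max\{\eta,\ q_i/\hat q_i\}\in[\eta,1].$$

To compute $\hat q$, start from $q$ and repeat $\hat q_i\leftarrow\max\{q_i,\ \kappa\max_{j\in B(i,1)}\hat q_j\}$. The readings are positive integers, so $\lceil(1-\kappa)^{-1}\log\max_jq_j\rceil$ rounds suffice.

Define the normalized inverse load, with and without slot $s$, by

$$\xi_i=\frac{p_i}{md_i},\qquad \xi_i^s=\frac{p_i-X_{is}}{md_i}.$$

The *vote* and the *urgency* of node $i$ for slot $s$ are

$$w_i^s=\beta e^{-\alpha\xi_i^s},\qquad h_i^s=e^{-A\xi_i^s}.$$

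A *ballot* is a pair $b=(Z,s)$, where $Z$ is a single node or a pair of one-hop neighbors. Each ballot has an independent Poisson clock of rate $\gamma$ per frame. When its clock rings, the ballot is held with probability

$$a_b=\max_{v\in Z^+}h_v^s .$$

A ballot that is held acts as follows.

* **Requesting and releasing, $Z=\{i\}$.** If a conflicting node holds $s$, nothing happens. Otherwise $X_{is}$ is set to 1 with probability $e^{w_i^s}/(1+e^{w_i^s})$, and to 0 with the remaining probability.
* **Load balancing, $Z=\{i,j\}$.** Suppose that one of the two nodes holds $s$ and can pass it to the other without a conflict. Then the slot goes to $i$ with probability $e^{w_i^s}/(e^{w_i^s}+e^{w_j^s})$, and otherwise to $j$. In all other cases nothing happens.

Ballots are treated as instantaneous and reliable. Frame $t$ uses the schedule in force at time $t$, which is always conflict-free. A ballot uses only the values $d_v$ and the current reservations in $Z^+$.

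### B. Consensus Properties of Randomized Local Voting

#### 1) Notation

We write $x_i(t)$ and $y(t)$ for the load and the share vector in frame $t$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

#### 2) Assumptions

**A1.** For some $K\ge2$ and integer $D\ge1$, we have $|B(i,r)|\le Kr^D$ for all $i$ and all $r\ge1$.

**A2.** The readings, and the values $d_i$ computed from them, are held fixed during the frames considered.

Assumption A1 holds for nodes in $\mathbb R^D$ with a common communication range and bounded degree. Indeed, $B(i,r)$ is covered by $O(r^D)$ cubes of diameter less than the range, and the nodes in one cube are mutual neighbors. Assumption A2 places no restriction on the values of the readings.

#### 3) Optimality and Mean Square Convergence

**Theorem 1.** *Fix $K$, $D$ and $\varepsilon\in(0,1)$. There is a constant $C=C(K,D,\varepsilon)$ with the following property. For every $\delta\in(0,1/2]$ there are parameters of the algorithm, an integer $T\le\delta^{-C}$ and a number $\rho<1$, all depending only on $K,D,\varepsilon,\delta$, such that:*

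**If** *Assumptions A1 and A2 hold and $m\ge C\log(1/\delta)$,* **then** *the following hold from every initial schedule.*

*(a) For every node $i$,*

$$\frac1T\sum_{t=0}^{T-1}\Pr\{x_i(t)>(1+\varepsilon)x_\star\}\le\delta. \tag{1}$$

*(b) There is a deterministic vector $\bar y\in\mathcal P$, independent of the initial schedule, such that $q_i/(m\bar y_i)\le(1+\varepsilon)x_\star$ for all $i$ and*

$$\frac1n\,\mathrm E\|y(t)-\bar y\|^2\le\varepsilon+C\rho^t\qquad\text{for all }t\ge0. \tag{2}$$

The Appendix contains the proof.

Part (b) has the form of Theorem 1 in [1], with a limit that is provably near-optimal and a rate that is independent of $n$. An average over nodes still allows some nodes to starve, and part (a) excludes this. By the Markov property, (1) holds for every window of $T$ frames, conditionally on the past.

## IV. Evaluation

The evaluation is analytical. The hypotheses of Theorem 1 are assumed throughout.

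### A. The Maximum Load

For $n\ge2$, take $\delta=n^{-2}$ and sum (1) over the nodes.

**Corollary 1.** *For fixed $K,D,\varepsilon$, frames of $O(\log n)$ slots and windows of $n^{O(1)}$ frames suffice for the following. In each window, the expected fraction of frames with $\max_ix_i(t)>(1+\varepsilon)x_\star$ is at most $1/n$.*

### B. Delivery Time

**Corollary 2.** *Let $\delta=\varepsilon\le1/4$ and $u>0$. Hold the readings at the initial backlog, and serve packets in order of arrival. With probability at least $1-e^{-u}$, a given node transmits its initial backlog within*

$$(1+6\varepsilon)x_\star+(2u+1)T$$

*frames. All nodes do so with probability at least $1-ne^{-u}$.*

*Proof.* Call a frame bad for node $i$ if $x_i(t)>(1+\varepsilon)x_\star$. Let $Y_k\in[0,1]$ be the fraction of bad frames in window $k$. By (1),

$$\mathrm E[e^{Y_k}\mid\text{past}]\le1+(e-1)\varepsilon\le e^{2\varepsilon}.$$

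Hence, with probability at least $1-e^{-u}$, the first $k$ windows contain at least $T((1-2\varepsilon)k-u)$ good frames. Each good frame supplies at least $q_i/((1+\varepsilon)x_\star)$ slots. Take $k=\lceil((1+\varepsilon)x_\star/T+u)/(1-2\varepsilon)\rceil$. The last claim is a union bound. ∎

### C. Changing Queues

New normalized readings may be installed every $T$ frames. Since the initial schedule in Theorem 1 is arbitrary, (1) then holds in each window relative to that window's readings. These readings may depend on the whole past, including earlier scheduling decisions.

### D. Limitations

For fixed $K$ and $D$, our constant $C$ is exponential in a polynomial of $1/\varepsilon$, so the bound on $T$ is doubly exponential. The theorem describes scaling with the network size and does not give practical parameter values. Part (a) concerns a fraction of the frames, and gives no bound of $\delta$ for a prescribed frame. As in the analysis of [1], the delays are nodal and not end-to-end.

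## V. Conclusion

Random releases and load-dependent voting rates turn Local Voting into an approximation scheme for min-max node scheduling on networks of polynomial growth. With fixed normalized readings and long enough frames, each node is within a factor $1+\varepsilon$ of the optimal load in most frames, on a time scale independent of the network size. It remains open to obtain practical constants and a per-node bound for every sufficiently late frame.

## Appendix: Proof of Theorem 1

Lemma 2 bounds the entropy that enters a region in terms of the voting activity on its boundary. Lemmas 3–5 show that high activity forces entropy to be dissipated. Comparing the two effects gives part (a).

### A. Parameters

For $0<u\le1$, put $\Phi(u)=KD!\,(2/u)^D$. By A1, $|B(j,r)|\le KD!\binom{r+D}{D}$ for all $r\geq0$. Hence

$$\sum_ve^{-u\operatorname{dist}(j,v)}=(1-e^{-u})\sum_{r\ge0}e^{-ur}|B(j,r)|\le\Phi(u). \tag{3}$$

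Set $\theta=\varepsilon/10$, $\eta=\theta/K$, $\omega=\eta/D$ and $\Phi=\Phi(\theta)$. Choose $\alpha\ge4$ and then an integer $R\ge1$ such that, with $V=KR^D$,

$$\alpha\Phi e^{-\alpha\omega}\le\eta,\qquad \alpha e^{\alpha-\theta R}V\le1. \tag{4}$$

Put

$$\varepsilon_1=\frac{\varepsilon e^{-\alpha/\eta}}{K+5},\qquad\beta=\max\{\alpha e^\alpha,1/\varepsilon_1\},\qquad\Theta(k)=k^{3/2}(1+e^\beta)^k .$$

These quantities depend only on $K,D,\varepsilon$. The exponent $A\ge1/\theta$ is fixed at the end of Appendix E. In terms of $A$, define

$$L=\beta+1+A/\eta,\qquad\Gamma=2(\alpha e^\alpha\Theta(V))^2e^{A\omega},\qquad\lambda=(128K^2L^2V\Gamma)^{-1/2},$$

$$\kappa=1-\frac{\lambda}{2A},\qquad\gamma=\frac{\eta}{KA},\qquad T=\left\lceil\frac{8V\Gamma(\beta+1)e^A}{\gamma}\right\rceil .$$

Since $\Gamma\ge V^3$ and $V\ge R$, we have $\lambda(R+2)\le1/2$. It follows that $\kappa^{-R}\le1+\theta$. We require

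$$m\ge\max\left\{\frac{A+\alpha}{\eta\theta},\ \frac{\alpha}{\eta\varepsilon_1}\right\}. \tag{5}$$

Write $g_v=e^{-\alpha\xi_v}$, $g_v^s=e^{-\alpha\xi_v^s}$ and $h_v=e^{-A\xi_v}$. As $0\le\xi_v-\xi_v^s\le1/(m\eta)$, condition (5) gives

$$h_jg_v\le h_j^sg_v^s\le e^\theta h_jg_v,\qquad h_j^s\le e^\theta h_j\le2h_j,\qquad g_v\le g_v^s\le g_v+\varepsilon_1. \tag{6}$$

Also $e^{-A/\eta}\le a_b\le1$. From now on we use the time $\tau=\gamma t$, in which every clock has rate one.

### B. Entropy Balance in a Region

For $\Lambda\subseteq N$, define a law on the schedules of $\Lambda$ by

$$\pi_\Lambda\propto\exp\sum_{v\in\Lambda}U_v(p_v),\qquad U_v(p)=\beta\sum_{k=0}^{p-1}e^{-\alpha k/(md_v)}.$$

Acquiring slot $s$ raises $U_v$ by $w_v^s\in[0,\beta]$. The factor $a_{(Z,s)}$ does not depend on the reservations in slot $s$. Therefore each ballot with $Z^+\subseteq\Lambda$ satisfies detailed balance for $\pi_\Lambda$.

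The chain is irreducible, because every schedule communicates with the empty one. Its law $\mu$ is thus positive for $\tau>0$. Let $\mu_\Lambda$ be the marginal on $\Lambda$, and put $f=\mu_\Lambda/\pi_\Lambda$ and $\mathrm{KL}_\Lambda=\sum\mu_\Lambda\log f$. This relative entropy is continuous for $\tau\ge0$ and differentiable for $\tau>0$. It satisfies

$$0\le\mathrm{KL}_\Lambda\le\log(1/\min\pi_\Lambda)\le(\beta+1)m|\Lambda|. \tag{7}$$

A ballot $b=(Z,s)$ moves the chain within disjoint pairs $(X,X')$ of schedules. Orient all these pairs in the same way, so that a fixed node of $Z$ holds $s$ in $X'$ and not in $X$.

Suppose that $Z$ meets $\Lambda$. Then the restriction $Y=X|_\Lambda$ determines $Y'=X'|_\Lambda$, and the distinct pairs $(Y,Y')$ are again disjoint. With $c_b$ denoting the transition rates of $b$, set

$$J^+(Y)=\sum_{X|_\Lambda=Y}\mu(X)c_b(X,X'),\qquad J^-(Y)=\sum_{X|_\Lambda=Y}\mu(X')c_b(X',X),$$

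where the sums run over the pairs of $b$. Define the *dissipation*

$$\sigma_b^\Lambda=\sum_Y(J^+-J^-)\log\frac{J^+}{J^-}\ge0 .$$

By the log-sum inequality, $\sigma_b^\Lambda$ is nondecreasing in $\Lambda$. With $J=\max\{J^+,J^-\}$, the inequality $1-u\le\log(1/u)$ gives

$$\sum_Y\frac{(J^+-J^-)^2}{J}\le\sigma_b^\Lambda. \tag{8}$$

Call $b$ *inner* for $\Lambda$ if $Z^+\subseteq\Lambda$. Call it a *boundary* ballot if $Z$ meets $\Lambda$ and $b$ is not inner.

**Lemma 2.** *For $\tau>0$,*

$$\frac{d}{d\tau}\mathrm{KL}_\Lambda\le-\sum_{b\ \mathrm{inner}}\sigma_b^\Lambda+L\sum_{b\ \mathrm{boundary}}\sqrt{\sigma_b^\Lambda\,\mathrm Ea_b}\,,$$

*with equality for $\Lambda=N$.*

*Proof.* By the forward equation, a ballot meeting $\Lambda$ contributes

$$\sum_Y(J^+-J^-)\log\frac{f(Y')}{f(Y)}$$

to the derivative. For an inner ballot, detailed balance gives $f(Y')/f(Y)=J^-/J^+$. Its contribution is therefore $-\sigma_b^\Lambda$.

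Consider a boundary ballot. Put $\bar\mu(Y)=\mu_\Lambda(Y)+\mu_\Lambda(Y')$, so that $\sum_Y\bar\mu\le1$. All rates are at most one, so $\mu_\Lambda(Y)\ge J^+$ and $\mu_\Lambda(Y')\ge J^-$. Also $|\log(\pi_\Lambda(Y')/\pi_\Lambda(Y))|\le\beta$. For either sign of $J^+-J^-$, the term of $Y$ is thus at most

$$|J^+-J^-|\left(\beta+\log\frac{\bar\mu}{J}\right)\le|J^+-J^-|\left(\beta+\frac A\eta+\log_+\frac{e^{-A/\eta}\bar\mu}{J}\right).$$

We have $\sum_YJ\le\sum_Y(J^++J^-)\le\mathrm Ea_b$. Since $(\log_+u)^2\le u$, we also have

$$\sum_YJ\left(\log_+\frac{e^{-A/\eta}\bar\mu}{J}\right)^2\le e^{-A/\eta}\le\mathrm Ea_b.$$

The Cauchy–Schwarz inequality and (8) now bound the contribution by $L\sqrt{\sigma_b^\Lambda\mathrm Ea_b}$. ∎

### C. Small Dissipation Makes a Slot Locally Efficient

We write $(v,s)$ for the ballot $(\{v\},s)$.

**Lemma 3.** *Fix a slot $s$, sets $B,\Lambda$ with $B^+\subseteq\Lambda$, a vector $z\in\mathcal P$ and a number $M>0$. Let a set $F$ and a number $\chi\ge0$ be functions of the reservations of $\Lambda$ in the slots other than $s$. Suppose that always $F^+\subseteq B$ and $a_{(v,s)}\ge\chi/M$ for all $v\in F^+$. Then*

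$$\mathrm E\left[\chi\left(\sum_{v\in F}g_v^sz_v-\sum_{v\in B}g_v^sX_{vs}-\frac{|B|}{\beta}\right)\right]\le\Theta(|B|)\left(M\,\mathrm E\chi\sum_{v\in B}\sigma_{(v,s)}^\Lambda\right)^{1/2}.$$

*Proof.* Fix the reservations of $\Lambda$ in the other slots. This fixes $F$, $\chi$, and the votes and factors $a_{(v,s)}$ on $B$. Let $\nu$ be the unnormalized restriction of $\mu_\Lambda$ to this event. Let $\Pi$ be the kernel that redraws the bits $X_{vs}$, $v\in F^+$, from $\pi_\Lambda$ conditioned on all other bits.

Under this conditional law, the mean of $\sum_{F^+}w_v^sX_{vs}$ equals the logarithm of the partition function minus the entropy. The entropy is at most $|B|\log2$. Every independent subset of $F$ is admissible, because $F$ has no neighbors outside $F^+$. Since $z\in\mathcal P$, the logarithm of the partition function is at least $\sum_Fw_v^sz_v$. Dividing by $\beta$, we see that the mean of $\sum_{F^+}g_v^sX_{vs}$ after $\Pi$ is at least $\sum_Fg_v^sz_v-|B|/\beta$.

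Next we compare $\nu$ with $\nu\Pi$. Let $P_v$ be the kernel of the ballot $(v,s)$ when it is held. Let $Q$ be the product of the $P_v$, $v\in F^+$, in a fixed order. From any state, $Q$ clears all the redrawn bits with probability at least $\varrho=(1+e^\beta)^{-|B|}$.

The measure $\nu-\nu\Pi$ has zero mass on each class of states that agree outside these bits. Hence $Q$ multiplies its total variation norm by at most $1-\varrho$. Since $\Pi Q=\Pi$,

$$\varrho\,\|\nu-\nu\Pi\|_{\rm TV}\le\|\nu-\nu Q\|_{\rm TV}\le\sum_{v\in F^+}\|\nu-\nu P_v\|_{\rm TV}.$$

The last norm equals the sum of $|J^+-J^-|/a_{(v,s)}$ over the pairs of the ballot $(v,s)$ in the fixed event.

The function $\sum_{F^+}g_v^sX_{vs}$ takes values in $[0,|B|]$. Multiply by $\chi$ and sum over the reservations in the other slots. The left side of the lemma is then at most

$$\frac{|B|}{\varrho}\sum_{v\in B}\sum_Y\mathbf 1_{\{v\in F^+\}}\frac{\chi}{a_{(v,s)}}|J^+-J^-|.$$

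Here $J\le a_{(v,s)}\bar\mu$, so

$$\sum_Y\mathbf 1_{\{v\in F^+\}}\frac{J\chi^2}{a_{(v,s)}^2}\le M\,\mathrm E\chi.$$

Apply Cauchy–Schwarz over $Y$, using (8), and then over $v$. ∎

### D. An Overloaded Node Forces Dissipation

For each node $j$, define

$$\ell_j=\max\left\{\frac1K,\ \frac{\hat q_j}{(1+2\theta)mx_\star}\right\},\qquad\zeta_j=e^{-2\theta}\ell_j-\eta,\qquad h_j^\circ=e^{-A\zeta_j}.$$

The vector $y^\star=q/(mx_\star)$ lies in $\mathcal P$. Thus $\hat q_j/(mx_\star)\le1$ and $\ell_j\le1$. We need three further facts.

First, the vector $z^j$ that equals $\ell_jd_v$ on $B(j,R)$ and zero elsewhere lies in $\mathcal P$. Greedy coloring gives $\mathbf 1/K\in\mathcal P$, which settles the case $\ell_j=1/K$. In the other case, use $\hat q_v\ge\kappa^R\hat q_j$ on $B(j,R)$ to obtain

$$(1+2\theta)\ell_jd_v\le\theta\cdot\frac1K+(1+\theta)y_v^\star.$$

So $z^j$ is dominated by a convex combination of two points of $\mathcal P$.

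Second, $\zeta_j-\eta\ge(1-4\theta)\ell_j$, because $\eta\le\theta\ell_j$. Hence

$$\xi_j\ge\zeta_j-\eta\quad\Longrightarrow\quad\frac{q_j}{my_j}\le\frac{\hat q_j}{m\xi_j}\le\frac{1+2\theta}{1-4\theta}\,x_\star\le(1+\varepsilon)x_\star. \tag{9}$$

Third, $\ell_j\ge\kappa^{\operatorname{dist}(i,j)}\ell_i\ge\ell_i-(1-\kappa)\operatorname{dist}(i,j)$. Hence

$$h_j^\circ\le h_i^\circ\,e^{\lambda\operatorname{dist}(i,j)/2}. \tag{10}$$

For any $y\in[0,1]^N$, put $\xi_v=y_v/d_v$ and $g_v=e^{-\alpha\xi_v}$ as before. Define

$$\Delta_{j,r}(y)=\sum_{v\in B(j,r-1)}g_vz_v^j-e^\theta\sum_{v\in B(j,r)}\left(g_vy_v+e^{-\alpha\omega}g_j+\frac1\beta\right),$$

$$\Delta_j(y)=\alpha\exp(\alpha e^{-2\theta}\ell_j-\theta)\sum_{r=0}^R(1-e^{-\theta})e^{-\theta r}\Delta_{j,r}(y).$$

Up to error terms, $\Delta_{j,r}$ is the gain from replacing $y$ by $z^j$ inside a ball and clearing its outer layer.

**Lemma 4.** *We always have $\Delta_j(y)\ge-4\Phi$. If $\xi_j\le\zeta_j$, then $\Delta_j(y)\ge1$.*

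*Proof.* Put $\phi_v=e^{-\theta\operatorname{dist}(j,v)}$ and $u_v=\alpha(e^{-2\theta}\ell_j-\xi_v)$. After the weighted summation over $r$, a node $v\in B(j,R)$ has coefficient $e^{-\theta}\phi_v-e^{-\theta(R+1)}$ in the first sum. Its coefficient in the second sum is at most $\phi_v$. By (3),

$$\Delta_j\ge\sum_{v\in B(j,R)}\phi_vd_vu_ve^{u_v}-\alpha e^{\alpha-\theta R}V-\alpha\Phi e^{-\alpha\omega}e^{u_j}-\frac{\alpha e^\alpha\Phi}{\beta}.$$

Since $ue^u\ge-1$ and $\eta\le d_v\le1$, the sum is at least $\eta(u_j)_+e^{u_j}-\Phi$. By (4) and the choice of $\beta$,

$$\Delta_j\ge\eta\big((u_j)_+-1\big)e^{u_j}-3\Phi.$$

The first claim follows because $(u_+-1)e^u\ge-1$. If $\xi_j\le\zeta_j$, then $u_j\ge\alpha\eta\ge\alpha\omega$. By (4), this gives $\eta e^{u_j}\ge4\Phi$ and $u_j\ge2$. Thus $\Delta_j\ge\Phi\ge1$. ∎

Define the dissipation per slot near $j$ by

$$\sigma_j=\frac1m\sum_{s\in S}\sum_{v\in B(j,R)}\sigma_{(v,s)}^{B(j,R+1)}.$$

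**Lemma 5.** *For every node $j$ and every $\tau>0$, we have $\mathrm Eh_j\le10\Phi h_j^\circ+\Gamma\sigma_j$.*

*Proof.* For $0\le r\le R$, apply Lemma 3 with $\Lambda=B(j,R+1)$, $B=B(j,r)$, $z=z^j$ and

$$F=\{v\in B(j,r-1):\ \xi_v^s\le\xi_j^s+\omega\},\qquad\chi=h_j^s,\qquad M=e^{A\omega}.$$

Each $v\in F^+$ is within distance one of a node of $F$. Hence $a_{(v,s)}\ge e^{-A\omega}h_j^s$, as required. Each $v\in B(j,r-1)\setminus F$ satisfies $g_v^sz_v^j\le e^{-\alpha\omega}g_j^s$.

Average over $s$, using (6) and the concavity of the square root. This gives

$$\mathrm E[h_j\Delta_{j,r}(y)]\le\Theta(V)\sqrt{2e^{A\omega}\sigma_j\,\mathrm Eh_j}.$$

Consequently,

$$\mathrm E[h_j\Delta_j]\le\sqrt{\Gamma\sigma_j\,\mathrm Eh_j}\le\tfrac12\Gamma\sigma_j+\tfrac12\mathrm Eh_j.$$

When $\xi_j>\zeta_j$, we have $h_j<h_j^\circ$. Lemma 4 therefore gives $h_j\Delta_j\ge h_j-5\Phi h_j^\circ$ in every state. Combine the two bounds. ∎

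### E. Proof of Part (a)

Fix $i$. Sums over nodes below are restricted to its connected component. Put

$$\Lambda_k=B(i,2k),\qquad\varpi_k=(1-e^{-2\lambda})e^{-2\lambda k},\qquad\psi_v=e^{-\lambda\operatorname{dist}(i,v)},\qquad\Psi=\Phi(\lambda/2).$$

Define the weighted entropy, dissipation and urgency by

$$\mathcal V=\frac1m\sum_{k\ge0}\varpi_k\mathrm{KL}_{\Lambda_k},\qquad\mathcal S=\frac1m\sum_{k\ge0}\varpi_k\sum_{b\text{ inner for }\Lambda_k}\sigma_b^{\Lambda_k},\qquad\mathcal W=\sum_v\psi_v\mathrm Eh_v.$$

The sets $\Lambda_k$ are eventually constant, so $\mathcal V$ can be differentiated term by term. By (3) and (7), $0\le\mathcal V\le(\beta+1)\Psi$.

*Boundary terms.* Let $b=(Z,s)$ be a boundary ballot for $\Lambda_k$. Then $Z^+\subseteq\Lambda_{k+1}$, so $b$ is inner for all later sets, and $k$ is unique. By monotonicity of the dissipation, $b$ contributes at least

$$e^{-2\lambda(k+1)}\sigma_b^{\Lambda_k}\ge\tfrac12e^{-2\lambda k}\sigma_b^{\Lambda_k}$$

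to $m\mathcal S$. Its weighted boundary term in Lemma 2 satisfies

$$\varpi_kL\sqrt{\sigma_b^{\Lambda_k}\mathrm Ea_b}\le e^{-2\lambda k}\left(\tfrac14\sigma_b^{\Lambda_k}+4\lambda^2L^2\,\mathrm Ea_b\right).$$

By (6), $\mathrm Ea_b\le2\sum_{v\in Z^+}\mathrm Eh_v$. For these $v$ we have $e^{-2\lambda k}\le2\psi_v$. Each node belongs to $Z^+$ for at most $K^2$ sets $Z$. Lemma 2 therefore gives

$$\frac{d\mathcal V}{d\tau}\le-\frac{\mathcal S}{2}+16K^2\lambda^2L^2\mathcal W=-\frac{\mathcal S}{2}+\frac{\mathcal W}{8V\Gamma}. \tag{11}$$

*Inner terms.* The indices $k$ with $B(j,R+1)\subseteq\Lambda_k$ have total weight at least $e^{-\lambda(R+2)}\psi_j\ge\psi_j/2$. For these $k$, all the ballots in $\sigma_j$ are inner for $\Lambda_k$. Each node lies in at most $V$ balls $B(j,R)$. Monotonicity thus gives $\sum_j\psi_j\sigma_j\le2V\mathcal S$. By Lemma 5, (10) and (3),

$$\mathcal W\le10\Phi\Psi h_i^\circ+2V\Gamma\mathcal S. \tag{12}$$

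Combining (11) and (12), we obtain

$$8V\Gamma\,\frac{d\mathcal V}{d\tau}\le-\mathcal W+20\Phi\Psi h_i^\circ.$$

Integrate, using $\mathcal W\ge\mathrm Eh_i$, $h_i^\circ\ge e^{-A}$ and the definition of $T$:

$$\frac1{\gamma T}\int_0^{\gamma T}\mathrm Eh_i\,d\tau\le20\Phi\Psi h_i^\circ+\frac{8V\Gamma(\beta+1)\Psi}{\gamma T}\le21\Phi\Psi h_i^\circ. \tag{13}$$

*Passing to frames.* During one frame, the clocks of the ballots with $i\in Z$ ring at most $\gamma Km$ times in expectation, independently of the past. Each ring changes $\log h_i$ by at most $A/(m\eta)$, and $\gamma KA/\eta=1$. By Jensen's inequality, $\mathrm Eh_i$ stays at least $1/e$ times its value at the start of the frame. So (13) implies

$$\frac1T\sum_{t<T}\mathrm Eh_i(t)\le60\Phi\Psi h_i^\circ.$$

By (9), the event $x_i>(1+\varepsilon)x_\star$ implies $h_i>e^{A\eta}h_i^\circ$. Markov's inequality bounds the left side of (1) by $60\Phi\Psi e^{-A\eta}$.

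With implied constants depending only on $K,D,\varepsilon$, we have $1/\lambda=O(Ae^{A\omega/2})$. Since $\omega D=\eta$, this gives $\Psi=O(A^De^{A\eta/2})$. The left side of (1) is therefore $O(A^De^{-A\eta/2})$.

Choose $A=C_1\log(1/\delta)$, with $C_1=C_1(K,D,\varepsilon)$ large enough that this bound is at most $\delta$ and $A\ge1/\theta$. For a large enough $C$, we then have $T\le\delta^{-C}$, and $m\ge C\log(1/\delta)$ implies (5). This proves part (a).

### F. Proof of Part (b)

Let $\bar y$ maximize over $\mathcal P$ the function

$$\mathcal U(y)=\sum_v\int_0^{y_v}e^{-\alpha u/d_v}\,du.$$

Its gradient is $(g_v)$. Its Hessian is diagonal, with entries at most $-2e^{-\alpha/\eta}$ on $[0,1]^N$. Hence

$$G:=\mathrm E[\mathcal U(\bar y)-\mathcal U(y)]\ge e^{-\alpha/\eta}\,\mathrm E\|y-\bar y\|^2. \tag{14}$$

*The limit is near-optimal.* Fix $j$ and $r\le R$. Consider the vector equal to $z^j$ on $B(j,r-1)$, to zero on the rest of $B(j,r)$, and to $\bar y$ elsewhere. It lies in $\mathcal P$, because no edge joins its two nonzero parts. First-order optimality of $\bar y$ gives $\Delta_{j,r}(\bar y)\le0$. Thus $\Delta_j(\bar y)\le0$, and Lemma 4 gives $\bar y_j/d_j>\zeta_j$. The load bound follows from (9).

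*Convergence.* We use ball growing [18], in the analysis only. In the remaining graph, grow a ball until its next layer has at most $\varepsilon_1$ times as many nodes as the ball. Remove the ball as a *block*, discard that layer, and repeat.

By A1, every block has size at most some $V_1=V_1(K,D,\varepsilon_1)$. At most $\varepsilon_1n$ nodes are discarded, and distinct blocks are nonadjacent. In each block $B$, let $F$ consist of the nodes with no discarded neighbor. Then $F^+\subseteq B$, and at most $K\varepsilon_1n$ nodes lie outside all the sets $F$.

Apply Lemma 3 to each block with $\Lambda=N$, $z=\bar y$, $\chi=1$ and $M=e^{A/\eta}$. Its right side is at most

$$\varepsilon_1+\Gamma_1\sum_{v\in B}\sigma^N_{(v,s)},\qquad\text{where }\Gamma_1=\frac{M\Theta(V_1)^2}{4\varepsilon_1}.$$

Sum over the blocks and average over $s$. By concavity, (6) and $1/\beta\le\varepsilon_1$,

$$G\le\mathrm E\sum_vg_v(\bar y_v-y_v)\le(K+3)\varepsilon_1n+\frac{\Gamma_1}{m}\sum_b\sigma_b^N. \tag{15}$$

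Let $\operatorname{Ent}\mu\in[0,nm\log2]$ be the Shannon entropy of $\mu$, and put

$$\mathcal F=\mathcal U(\bar y)-\frac{\mathrm E\sum_vU_v(p_v)+\operatorname{Ent}\mu}{\beta m}.$$

Comparing each sum $U_v$ with its integral gives $0\le\sum_vU_v(p_v)-\beta m\,\mathcal U(y)\le\beta n$. Therefore

$$G-2\varepsilon_1n\le\mathcal F\le G\le n.$$

The function $\mathcal F$ differs from $\mathrm{KL}_N/(\beta m)$ by a constant. Lemma 2 and (15) thus give

$$\beta\Gamma_1\frac{d\mathcal F}{d\tau}\le-\mathcal F+(K+3)\varepsilon_1n.$$

Put $\rho=e^{-\gamma/(\beta\Gamma_1)}$. In frame $t$ we obtain $G\le(K+5)\varepsilon_1n+n\rho^t$. By (14) and the choice of $\varepsilon_1$, this gives (2) whenever $C\ge e^{\alpha/\eta}$. ∎
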